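# Instance-Optimal Preference Elicitation for Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many questions each agent must answer if the parameters of the Plackett-Luce model are to be estimated almost as accurately as from full rankings. Suppose there are $m$ alternatives, and let $N_i$ be the number of alternatives whose weight is within a factor of two of the weight of alternative $i$. We prove that retaining a $1-\varepsilon$ fraction of the Fisher information in every direction takes
$$\sum_{i=1}^m \log_2\min\{\varepsilon^{-1/2},N_i\}\ \pm\ O(m)$$
questions per agent on average. The implied constant is absolute and the weights are arbitrary. The lower bound holds for all yes/no questions, even when they are designed for the true parameters. The upper bound is attained by one algorithm, which asks only pairwise comparisons and knows nothing about the parameters. In particular, any fixed level of efficiency below one is reached with $O(m)$ comparisons per agent. In the worst case, top-$k$ lists need $\Omega(m\log m)$ questions and non-adaptive comparisons need $\Omega(m^{2-\varepsilon})$.

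## 1 Introduction

Rank aggregation combines the preferences of many agents into an estimate of the quality of $m$ alternatives. In surveys, crowdsourcing and the evaluation of products, the preferences must first be obtained from the agents, and a full ranking can take about $m\log_2 m$ pairwise comparisons. It is natural to ask how much of this effort the final estimate needs.

For the Plackett-Luce model (PL), the benchmark for accuracy is the maximum likelihood estimator (MLE) computed from full rankings. Azari Soufiani, Chen, Parkes and Xia [2] proposed to keep only some comparisons from each ranking, called a *breaking*, and to apply the generalized method-of-moments (GMM). They conjectured a tradeoff between time and statistical efficiency among top-$k$ breakings, and left the connection to preference elicitation for future work.

Later papers characterized the consistent breakings [3], proved error bounds for full and weighted breakings [10, 14], and derived the asymptotic distributions of several likelihood-based estimators [11]. Closest to our setting, Khetan and Oh [15] studied a hierarchy of estimators based on ordered partitions of the alternatives. These papers take the form of the observed data as given. The upper and lower bounds in [10, 14, 15] differ by factors that depend on the range of the weights, so they do not distinguish a 1% loss from a 50% loss. Zhao et al. [18] do choose the questions, by greedily maximizing information per unit cost, and evaluate their method experimentally. To our knowledge, the optimal tradeoff between the number of questions and statistical efficiency has not been determined.

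**Our Contributions.** We determine this tradeoff over all elicitation protocols and at every parameter, up to a constant number of questions per alternative (Theorem 1). Three conclusions follow.

- *Sorting is unnecessary.* For every parameter, $\frac m2\log_2(1/\varepsilon)+O(m)$ comparisons per agent retain a $1-\varepsilon$ fraction of the information. The coefficient $1/2$ is optimal, so in the worst case each further comparison per alternative divides the loss by about four.
- *Pairwise comparisons are as good as arbitrary bits.* More complicated questions save only $O(m)$, and so does knowledge of the ground truth.
- *Adaptivity is essential.* If an agent's questions do not depend on her earlier answers, then $\Omega(m^{2-\varepsilon})$ comparisons may be needed.

The main difficulty is that the guarantee is relative in every direction. Some contrasts are learned only from rare events, and their small amount of information must be preserved too. Our algorithm sorts $O(\log m)$ agents completely and uses their rankings to estimate how quickly the weight of any set of alternatives is used up. It then divides each later ranking into blocks whose sizes follow this rate.

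Several ingredients have precedents. Self-improving sorters [1] use training inputs to sort at a cost proportional to $m$ plus the entropy, which corresponds to $\varepsilon=0$. Lazy splitting at medians comes from deferred data structures [13], and our last step is multiple selection [12]. Chierichetti et al. [7] cluster alternatives of similar weight around centers, in a model where each query is a fresh random choice. The factor of four per bit is familiar from quantization [9]. Barnes et al. [4] bound the Fisher information of quantized samples, and Conitzer and Sandholm [8] study the communication needed to evaluate voting rules exactly.

## 2 Preliminaries

We identify the alternatives with $1,\dots,m$, where $m\ge2$. Throughout, $\log$ has base 2, $h_k=1+\dots+1/k$ with $h_0=0$, and constants in $O(\cdot)$ are absolute unless stated otherwise.

A PL parameter is a vector $\vec\gamma$ of positive weights, defined up to scale, and $\theta_i=\ln\gamma_i$. For a set $S$ and $i\in S$, let $\gamma(S)=\sum_{j\in S}\gamma_j$ and $p_i(S)=\gamma_i/\gamma(S)$. For a ranking $d=[i_1\succ\dots\succ i_m]$, let $S_k=\{i_{k+1},\dots,i_m\}$. If $i=i_k$, we write $S(i)=S_{k-1}$ and $P_i=p_i(S(i))$. Then
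$$\Pr(d\mid\vec\gamma)=\prod_{i=1}^m P_i .$$
Equivalently, $d$ sorts independent exponential variables $T_i$ with rates $\gamma_i$ in increasing order. In particular, the restriction of $d$ to a fixed subset is again a PL ranking.

For $v\in\mathbb R^m$, let $\bar v(S)$ and $V(S)$ be the mean and variance of $v_i$ when $i$ is drawn from $p(S)$. The derivative of $\ln\Pr(d\mid\vec\gamma)$ with respect to $\vec\theta$ in direction $v$ is the *score*
$$s_v(d)=\sum_{k=0}^{m-1}\big(v_{i_{k+1}}-\bar v(S_k)\big).\tag{1}$$
The summands are martingale differences. Hence the Fisher information $I$ of one ranking satisfies
$$v^TIv=E\sum_{k=0}^{m-1}V(S_k)=\frac12\sum_{i\ne j}\omega_{ij}(v_i-v_j)^2,\qquad \omega_{ij}=E\sum_{k:\,i,j\in S_k}p_i(S_k)p_j(S_k).\tag{2}$$

**Definition 1.** There are $n$ agents with independent PL rankings $d_1,\dots,d_n$. A *protocol* repeatedly chooses an agent and asks a yes/no question about her ranking. Its choices may depend on earlier answers and on a random seed. The *transcript* $Y$ consists of the seed, the questions and the answers, and $I_Y$ is its Fisher information. The *cost* at $\vec\gamma$ is the expected number of questions divided by $n$. The protocol has *loss at most $\varepsilon$* at $\vec\gamma$ if
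$$I_Y\succeq(1-\varepsilon)\,nI .$$

By the Cramér-Rao bound, this condition is necessary for a locally unbiased estimator to have covariance within a factor $1/(1-\varepsilon)$ of the full-ranking bound. The condition is inherited by every smooth submodel, for example when $\vec\theta$ is linear in features of the alternatives.

Given the seed, the profiles that produce a particular transcript form a product set. So the rankings are independent given $Y$. Since the score of $Y$ is the conditional expectation of the full score,
$$n\,v^TIv-v^TI_Yv=\sum_{a=1}^nE\,\mathrm{Var}\big(s_v(d_a)\mid Y\big).\tag{3}$$

We use two standard results.

- **Selection** [5]. For any $k$, the top $k$ of $u$ alternatives can be found, together with the $k$th, using $O(u)$ comparisons.
- **Efron-Stein inequality** [6, Theorem 3.1]. If $f$ is a square-integrable function of independent variables $T_i$, and each $f_i$ is a function of the variables other than $T_i$, then $\mathrm{Var}\,f\le\sum_iE(f-f_i)^2$.

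## 3 Optimal Elicitation for the Plackett-Luce Model

We begin with two parameters that call for different questions.

**Example 1.** *If all weights are equal, the score coordinate of the alternative in position $k$ is $1-h_m+h_{m-k}$. Knowing $m-k+1$ within a factor $1+\delta$ determines it within $O(\delta)$, so most alternatives can be left in large unsorted blocks. If instead $\gamma_i=\rho^i$ with $\rho$ very small, nearly all the information comes from rare swaps of neighbors. Leaving positions $k$ and $k+1$ unsorted then loses nearly all the information about the gap between $\theta_k$ and $\theta_{k+1}$.*

The blocks must therefore be chosen from the data. Fix $\varepsilon\in(0,1)$ and let
$$R=\lceil 9000\ln m\rceil,\qquad L=\lceil 2^{12}\varepsilon^{-1/2}\rceil .$$
We call the first $2R$ rankings *references* and arrange them in $R$ pairs.

For a nonempty set $S$ and a pair of rankings $(\sigma,\sigma')$, let $r_S(\sigma,\sigma')$ be the position, in the restriction of $\sigma$ to $S$, of the member of $S$ that $\sigma'$ ranks highest. For independent PL rankings,
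$$F_S(u):=\Pr(r_S\le u)=E\,\frac{\gamma(\text{top $u$ members of }S)}{\gamma(S)}.\tag{4}$$
Let $\lambda(S)\in\{1,\dots,|S|\}$ be the least $u$ such that $r_S\le u$ for at least $R/30$ reference pairs. Thus $\lambda(S)$ estimates the number of choices that remove a constant fraction of the weight of $S$.

**Definition 2.** The *adaptive partition* of a ranking is constructed from the top down. First divide the ranking into consecutive *epochs* of lengths
$$u_1=1,\qquad u_t=\min\{2u_{t-1},\lambda(S^t)\}\quad(t\ge2),$$
where $S^t$ is the set of alternatives not in the first $t-1$ epochs. Then divide epoch $t$ into consecutive *blocks* of size $\lceil u_t/L\rceil$, the last of which may be smaller. The adaptive partition is the ordered list of blocks, with no order inside a block.

To find this partition cheaply we also use *pivots*. Two alternatives are *close* if each beats the other in at least a quarter of the references. Choose a maximal set of alternatives of which no two are close. These are the pivots, numbered in decreasing order of their majority wins against one another. Let the *class* $\kappa(i)$ be the number of a pivot close to $i$, or the number of $i$ itself if $i$ is a pivot.

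---

**Algorithm 1:** Adaptive elicitation

**Input:** $m$, $\varepsilon$, and access to $n$ agents.
**Output:** The references and the adaptive partitions of all other rankings.

1. Sort the first $\min\{n,2R\}$ rankings. Run Steps 2–4 for every remaining agent, never repeating a question.
2. Sort the pivots by insertion sort, starting from their numbered order. Let $\beta(i)$ be the number of pivots ranked at or above $i$. For each non-pivot $i$, find $\beta(i)$ by linear search from the guess $\kappa(i)$. The level sets of $\beta$ are the *buckets*, and they are the initial *groups*.
3. For $t=1,2,\dots$, compute $u_t$ and let $k=u_1+\dots+u_t$. While positions $k$ and $k+1$ lie in one group, split that group into upper and lower halves by selection. This identifies epoch $t$.
4. Divide each epoch into its blocks by multiple selection (Lemma 5).

---

Let $N_i=|\{j:\gamma_i/2\le\gamma_j\le2\gamma_i\}|$ and
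$$\Phi_\varepsilon(\vec\gamma)=\sum_{i=1}^m\log\min\{\varepsilon^{-1/2},N_i\}.$$

**Theorem 1.** *For all $m\ge2$, $n\ge1$, $\varepsilon\in(0,1)$ and $\vec\gamma$, the following hold.*

1. *Every protocol with loss at most $\varepsilon$ at $\vec\gamma$ has cost at least $\Phi_\varepsilon(\vec\gamma)-O(m)$.*
2. *Algorithm 1 has loss at most $\varepsilon$ and cost at most $\Phi_\varepsilon(\vec\gamma)+O\big(m+(m\log^2m)/n\big)$.*

The bounds agree up to $O(m)$ as soon as $n\ge\log^2m$. Since $N_i\le m$, with equality for equal weights, we obtain the worst case.

**Corollary 1.** *For $n\ge\log^2m$, the optimal worst-case cost of loss at most $\varepsilon$ is $m\log\min\{\varepsilon^{-1/2},m\}\pm O(m)$.*

Theorem 1 combines Proposition 1 with Theorems 2, 3 and 4 below, all of which are proved in the supplementary materials. The proofs work with the *truncated entropy*
$$H_\varepsilon(\vec\gamma)=E\sum_{i=1}^m\log\min\{\varepsilon^{-1/2},1/P_i\}.$$

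**Proposition 1.** $|H_\varepsilon(\vec\gamma)-\Phi_\varepsilon(\vec\gamma)|=O(m)$.

### 3.1 Statistical Efficiency

**Theorem 2.** *For every $\vec\gamma$, the output of Algorithm 1 has Fisher information at least $(1-\varepsilon)nI$. Hence so does its transcript.*

The proof bounds the information lost in an epoch and charges it to the information in the preceding epoch. This is the reason that epoch lengths may at most double.

The output is also easy to use. Each block size is determined by the references and the earlier blocks, so all rankings compatible with an output partition produce that same partition. Its likelihood is therefore the ordinary PL probability of an ordered partition,
$$\prod_B\int_0^1\prod_{i\in B}\Big(1-x^{\gamma_i/\gamma(B^-)}\Big)\,dx,$$
where $B$ ranges over all blocks but the last and $B^-$ is the union of the later blocks [16]. This probability is log-concave in $\vec\theta$ [15]. The MLE, which is the GMM with the score as its moment function, thus solves a concave maximization problem.

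**Corollary 2.** *Run Algorithm 1 separately on batches of $2R\lceil\log m\rceil$ agents. The cost is at most $\Phi_\varepsilon(\vec\gamma)+O(m)$. Normalize $\sum_i\theta_i=0$, and let $\hat\theta$ be the MLE from the outputs. As the number of batches grows, $\sqrt n(\hat\theta-\vec\theta)$ converges to a centered normal distribution with covariance at most $I^\dagger/(1-\varepsilon)$.*

Here the pseudoinverse $I^\dagger$ is the asymptotic covariance of the MLE from full rankings.

### 3.2 Complexity

**Theorem 3.** *In Algorithm 1, each agent who is not a reference answers at most $H_\varepsilon(\vec\gamma)+O(m)$ comparisons in expectation.*

Steps 2 and 3 take $O(m)$ comparisons, and the leading term comes from Step 4. The references take $O(m\log^2m)$ comparisons in total.

### 3.3 Optimality

**Theorem 4.** *Every protocol with loss at most $\varepsilon$ at $\vec\gamma$ has cost at least $H_\varepsilon(\vec\gamma)-4m$ at $\vec\gamma$.*

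The hypothesis concerns a single parameter, so the protocol may be tailored to it. The proof turns an accurate prediction of the score into a short description of the ranking.

## 4 Comparison with Simpler Protocols

A top-$k$ breaking can be computed from the agent's ordered list of her $k$ favorite alternatives. Eliciting these lists is suboptimal by a factor of order $\log m$ when $\varepsilon$ is fixed.

**Proposition 2.** *Let all weights be equal and $\varepsilon\le1/2$. If top-$k$ lists retain a $1-\varepsilon$ fraction of the information, then eliciting them has cost $\Omega(m\log m)$.*

Call a pairwise protocol *non-adaptive* if it visits each agent once and chooses all of her pairs before hearing any of her answers. It may use the answers of earlier agents. For such protocols the gap is polynomial.

**Proposition 3.** *Let $m=2k$ and $\varepsilon\le1/2$. There is a parameter at which every non-adaptive pairwise protocol with loss at most $\varepsilon$ has cost at least $(k^{2-\varepsilon}-k)/2$.*

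## 5 Future Work

We have not optimized constants, and with the constants above the savings over sorting appear only for large $m$. A tuned version of the algorithm should be tested experimentally. Our cost is an expectation under PL, and it would be useful to know the tradeoff under a hard limit on questions per agent. It is also open whether Theorem 1 has an analogue for other random utility models, where the score has no formula like (1).

# Supplementary Materials

## A Proofs

### A.1 The references

Call a nonempty set $S$ *good* if $F_S(\lambda(S))\ge1/60$ and $F_S(\lambda(S)-1)\le1/20$. Call the references *accurate* if, for all $i\neq j$, the fraction of them with $i\succ j$ is within $1/20$ of $\gamma_i/(\gamma_i+\gamma_j)$. For a non-reference ranking $d$, let $\mathcal G$ be the event that the references are accurate and $S_0,\dots,S_{m-1}$ are all good.

**Lemma 1.** *(a) $\Pr(\mathcal G^c\mid d)\le m^{-2}$ for every $d$. (b) If $S$ is good and $\lambda(S)\ge2$, then any $\lambda(S)$ members of $S$ have total weight at most $\gamma(S)/2$.*

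*Proof.* (a) Fix $S$. Let $u_-$ be the largest $u\ge0$ with $F_S(u)<1/60$, and let $u_+$ be the least $u$ with $F_S(u)>1/20$. If $S$ is not good, then the empirical distribution function of $r_S$ is at least $1/30$ at $u_-$ or less than $1/30$ at $u_+$. Each is a deviation of more than $1/60$, so Hoeffding's inequality bounds the total probability by $2e^{-R/1800}$. The same bound holds for the inaccuracy of any one pair. The references are independent of $d$, so a union bound gives $(2m+m^2)m^{-5}\le m^{-2}$.

(b) Let $u=\lambda(S)-1$ and $p_i=p_i(S)$. Alternative $i$ is among the top $u$ of $S$ with probability at least $1-(1-p_i)^u\ge up_i/(1+up_i)$. Let $A$ consist of the $u$ heaviest members of $S$, and let $x=\sum_{i\in A}p_i$. By (4) and Cauchy-Schwarz,
$$\frac1{20}\ge F_S(u)\ge\sum_{i\in A}\frac{up_i^2}{1+up_i}\ge\frac{x^2}{1+x}.$$
Hence $x\le1/4$. As $\lambda(S)\le2u$, the claim follows. □

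### A.2 Proof of Theorem 2 and Corollary 2

Fix $v$, and define
$$W(S)=\sum_{i,j\in S}p_i(S)^3\,p_j(S)\,(v_i-v_j)^2 .$$

**Lemma 2.** *Let $b\le|S|$, and suppose any $b$ members of $S$ have total weight at most $\gamma(S)/2$. Draw a PL ranking of $S$, and let $U_l$ be $S$ without its top $l$ members. Then*
$$\mathrm{Var}\sum_{l=0}^{b-1}\bar v(U_l)\le64\,b^3\,W(S).$$

*Proof.* Write $p_i=p_i(S)$ and $\xi_i=p_i^2\sum_{j\in S}p_j(v_i-v_j)^2$, so that $W(S)=\sum_ip_i\xi_i$. Fix $l\le b-1$, and regard $f=\bar v(U_l)$ as a function of the exponential variables. Let $f_i$ be its value when $T_i$ is replaced by $+\infty$. If $i$ is not in the top $l$, then $f_i=f$. Otherwise, with $z$ the alternative in position $l+1$ and $U=U_{l+1}$,
$$f=\bar v(U\cup\{z\}),\qquad f_i=\bar v(U\cup\{i\}).$$
We have $\gamma(U)\ge\gamma(S)/2$. So for $a\in S\setminus U$, Jensen's inequality gives
$$\big(\bar v(U\cup\{a\})-\bar v(U)\big)^2=\frac{\gamma_a^2\,(v_a-\bar v(U))^2}{\gamma(U\cup\{a\})^2}\le4p_a^2\sum_{j\in U}2p_j(v_a-v_j)^2\le8\xi_a .$$
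Therefore $(f-f_i)^2\le16(\xi_i+\xi_z)$.

Each of the first $l+1$ choices equals $a$ with probability at most $2p_a$, so its expected value of $\xi$ is at most $2W(S)$. The Efron-Stein inequality now gives $\mathrm{Var}\,f\le64\,l\,W(S)$. Adding the $b$ standard deviations proves the lemma. □

Fix the references, and reveal a non-reference ranking one choice at a time from the top. Call epoch $t$ *regular* if $S^1,\dots,S^t$ are good. The length of an epoch, its block sizes and its regularity are all determined when it starts. In a regular epoch with $u_t\ge2$, Lemma 1(b) shows that
$$\text{removing any $u_t$ members of $S^t$ leaves weight at least }\gamma(S^t)/2.\tag{5}$$

**Lemma 3.** *For any fixed references,*
$$E\sum_{t\text{ regular},\ u_t\ge2}u_t^3\,W(S^t)\le2^{11}\,v^TIv .$$

*Proof.* Fix $i\ne j$. Let $X_t=u_t^3p_i(S^t)^3p_j(S^t)$ if epoch $t$ is regular, $u_t\ge2$ and $i,j\in S^t$. Let $X_t=0$ otherwise, so that $X_1=0$. By (2), it suffices to prove $E\sum_tX_t\le776\,\omega_{ij}$.

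If $u_t=1$ and $X_{t+1}\neq0$, then $u_{t+1}=2$ and $X_{t+1}\le8\,p_i(S^{t+1})p_j(S^{t+1})$. These terms contribute at most $8\,\omega_{ij}$.

Every other nonzero $X_{t+1}$ follows a regular epoch $t$ with $u=u_t\ge2$ and $i,j\in S^t$. Condition on the history at the start of that epoch, and write $p=p(S^t)$. Let $a_l$ be the probability that both $i$ and $j$ remain after $l$ more choices. By (5) and $u_{t+1}\le2u$, the conditional expectation of $X_{t+1}$ is at most
$$2^7\,u^3p_i^3p_j\,a_u .$$
While $i$ remains, it is chosen with probability at least $p_i$ at each step. Hence $a_l\ge a_ue^{p_i(u-l)}$ for $l\le u$. The conditional contribution of the $u$ steps of epoch $t$ to the sum defining $\omega_{ij}$ is therefore at least
$$p_ip_j\sum_{l=0}^{u-1}a_l\ \ge\ p_ip_j\,a_u\sum_{r=1}^u\frac{(p_ir)^2}2\ \ge\ \frac16\,u^3p_i^3p_j\,a_u .$$
Summing over $t$, the remaining terms contribute at most $6\cdot2^7\omega_{ij}=768\,\omega_{ij}$. □

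*Proof of Theorem 2.* If $L\ge m$, all blocks are singletons and nothing is lost. So assume $L<m$, which implies $m^{-2}\le\varepsilon/2$.

The rankings are independent given the output, so (3) holds with the output in place of $Y$. The references contribute zero to its right side. For any other ranking $d$, it suffices to find a function $g$ of the references and the adaptive partition with
$$E(s_v(d)-g)^2\le\varepsilon\,v^TIv .$$
The function $g$ may depend on $\vec\gamma$ and $v$.

Fix the references. A block $B$ in positions $k+1,\dots,k+b$ contributes to (1) the amount
$$s_B=\sum_{i\in B}v_i-A_B,\qquad A_B=\sum_{l=0}^{b-1}\bar v(S_{k+l}).$$
Let $E_B$ and $\mathrm{Var}_B$ denote expectation and variance given the history at the start of $B$. Then $E_BA_B$ depends only on $S_k$ and $b$, both of which can be read from the partition. Put $g_B=\sum_{i\in B}v_i-E_BA_B$ if $B$ lies in a regular epoch, put $g_B=0$ otherwise, and let $g=\sum_Bg_B$.

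In both cases $E_B(s_B-g_B)=0$, and $s_B-g_B$ is determined by the end of the block. These errors are thus martingale differences. Irregular epochs occur only on $\mathcal G^c$, so averaging also over the references gives
$$E(s_v-g)^2\le E\sum_{B\text{ regular}}\mathrm{Var}_BA_B+E\Big[\mathbf 1_{\mathcal G^c}\sum_kV(S_k)\Big].\tag{6}$$
By Lemma 1(a) and (2), the last term is at most $m^{-2}v^TIv\le\frac\varepsilon2v^TIv$.

Consider a regular epoch $t$. If $u_t\le L$, its blocks are singletons and $\mathrm{Var}_BA_B=0$. Otherwise each block has size $b\le2u_t/L$. By (5), the set $S_k$ at the start of a block satisfies the hypothesis of Lemma 2, and $W(S_k)\le16\,W(S^t)$. The epoch therefore contributes at most
$$64\cdot16\cdot u_t\Big(\frac{2u_t}L\Big)^2W(S^t)=\frac{2^{12}}{L^2}\,u_t^3\,W(S^t).$$
By Lemma 3, the first term in (6) is at most $2^{23}L^{-2}v^TIv\le\frac\varepsilon2v^TIv$. □

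*Proof of Corollary 2.* The cost bound is Theorem 1 applied to one batch. The outputs of the batches are i.i.d. on a finite set, with a smooth concave log-likelihood. By Theorem 2, their information per agent is at least $(1-\varepsilon)I$, which by (2) is positive definite on $\{v:\sum_iv_i=0\}$. The expected log-likelihood thus has a unique maximizer at $\vec\theta$, with a nonsingular Hessian. For i.i.d. concave criteria with these properties and square-integrable gradients, the empirical maximizer is asymptotically normal with the sandwich covariance [17]. For a log-likelihood, that covariance is the inverse information. □

### A.3 Proof of Proposition 1

A partition of the alternatives into classes $1,2,\dots$ is *separated* if there are numbers $w_\kappa\ge2w_{\kappa+1}$ such that every weight in class $\kappa$ lies in $[w_\kappa/4,4w_\kappa]$. Let $M_i$ be the size of the class $\kappa(i)$ containing $i$.

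**Lemma 4.** *For any fixed separated partition, $E\sum_i|\log(M_iP_i)|=O(m)$.*

*Proof.* If $i$ is $r$th from the bottom within its class, then $P_i\le16/r$. In a class of size $M$, the positive parts of $\log(M_iP_i)$ therefore sum to at most $\sum_{r=1}^M\log(16M/r)\le6M$.

For the negative parts, let $X_i=T_i\sum_{j:T_j>T_i}\gamma_j$. Then
$$\frac1{M_iP_i}\le1+\frac{X_i}{M_i}\cdot\frac1{\gamma_iT_i}\le\Big(1+\frac{X_i}{M_i}\Big)\Big(1+\frac1{\gamma_iT_i}\Big).$$
Since $\gamma_iT_i$ is a standard exponential variable, the logarithm of the second factor has expectation $O(1)$. For the first factor,
$$EX_i=\sum_{j\ne i}\frac{\gamma_i\gamma_j}{(\gamma_i+\gamma_j)^2}\le16\sum_j2^{-|\kappa(i)-\kappa(j)|}.$$
Hence $\sum_iEX_i/M_i\le16\sum_j\sum_\kappa2^{-|\kappa-\kappa(j)|}\le48m$. The inequality $\log(1+x)\le2x$ completes the proof. □

*Proof of Proposition 1.* Group the weights into the intervals $(2^{a-1},2^a]$, $a\in\mathbb Z$. The nonempty groups form a separated partition. Here $N_i\ge M_i$, and $N_i$ is at most the total size of class $\kappa(i)$ and its two neighbors. So $\sum_i\log(N_i/M_i)\le\sum_iN_i/M_i\le3m$. By Lemma 4,
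$$|H_\varepsilon-\Phi_\varepsilon|\le E\sum_i|\log(N_iP_i)|=O(m).\qquad\square$$

### A.4 Proof of Theorem 3

The next lemma is a simple case of multiple selection [12]. We include a proof for completeness.

**Lemma 5.** *An epoch of length $u$ can be divided into its blocks with $u\log\min\{L,u\}+O(u)$ comparisons.*

*Proof.* If $u\le L$, use merge sort. Otherwise let $b=\lceil u/L\rceil$. Maintain an ordered list of unsorted bins separated by single alternatives, starting with one empty bin. Insert each alternative by binary search among the separators. When a bin reaches size $2b+1$, make its median a new separator between two bins of size $b$.

There are never more than $u/b\le L$ bins. So the searches cost at most $u\lceil\log L\rceil$, and the medians cost $O(u)$. At the end each bin contains at most two block boundaries, and selection finds all of them at total cost $O(u)$. □

For two labelings $X,X'$ of the alternatives, define
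$$K(X\mid X')=\sum_i\log\frac{|\{j:X'_j=X'_i\}|}{|\{j:X'_j=X'_i,\ X_j=X_i\}|}.$$
This is $m$ times the conditional entropy of $X_i$ given $X'_i$ for a uniformly random $i$. Therefore
$$K(X\mid X'')\le K(X\mid X')+K(X'\mid X'').\tag{7}$$
Moreover, if $X_i$ is determined by $X'_i$ and an integer $z_i$, then
$$K(X\mid X')\le2m+\sum_i|z_i|.\tag{8}$$
Indeed, the entropy of $z_i$ is at most its cross-entropy against the distribution $2^{-|z|}/3$ on $\mathbb Z$.

*Proof of Theorem 3.* No pair is asked twice, so by Lemma 1(a) the event $\mathcal G^c$ contributes at most 1 to the expected cost. Fix accurate references. We bound the cost on $\mathcal G$, taking expectations over the agent's ranking.

By accuracy, close alternatives have weights within a factor of 4. Alternatives that are not close have weights differing by a factor greater than 2, and the heavier one wins the majority. So the pivots are numbered by decreasing weight, and the classes form a separated partition.

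**Step 2.** Pivots $\kappa<\kappa'$ are inverted with probability at most $2^{-(\kappa'-\kappa)}$, so insertion sort has expected cost $O(m)$. The search for $i$ costs at most $|\beta(i)-\kappa(i)|+2$. The quantity $|\beta(i)-\kappa(i)|$ is at most one plus the number of pivots $\kappa<\kappa(i)$ below $i$ plus the number of pivots $\kappa>\kappa(i)$ above $i$. Each of these events has probability at most $4\cdot2^{-|\kappa-\kappa(i)|}$. Thus
$$E|\beta(i)-\kappa(i)|\le9,\tag{9}$$
and Step 2 has expected cost $O(m)$.

**Step 3.** Buckets and epochs are intervals of the ranking. Consider a bucket of size $M$, and call its nonempty intersections with epochs *pieces*. A group that is split after $j$ earlier halvings has size at most $2M/2^j$, and is not contained in any piece. So a piece of size $a$ meets at most two of the split groups at depth $j$, and contributes at most $\min\{a,4M/2^j\}$ to their total size. Summing over $j$ gives $O(a+a\log(M/a))$. Hence Step 3 costs
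$$O\big(m+K(\text{epoch}\mid\text{bucket})\big).$$

We introduce two more labelings. The *level* of $i$ is $\lfloor\log\gamma(S(i))\rfloor$. A *run* is a sequence of consecutive epochs, with a new run starting at $t=1$ and at every $t\ge2$ for which $u_t=\lambda(S^t)$. By (7), it suffices to bound each of the following four terms by $O(m)$ in expectation on $\mathcal G$.

(i) $K(\text{class}\mid\text{bucket})$. Apply (8) with $z_i=\beta(i)-\kappa(i)$, and use (9).

(ii) $K(\text{level}\mid\text{class})$. Let $z_i=\lfloor\log\gamma(S(i))\rfloor-\lfloor\log(M_iw_{\kappa(i)})\rfloor$, where $w_\kappa$ is the weight of pivot $\kappa$. Then $|z_i|\le3+|\log(M_iP_i)|$. Apply (8) and Lemma 4.

(iii) $K(\text{run}\mid\text{level})$. Let $z_i$ be the number of runs whose first alternative comes after $i$ and has the same level as $i$. Levels are intervals, so $z_i$ and the level determine the run.

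Fix a position $k$, and let $z'$ count those runs in $z_{i_k}$ that start at a good set. On $\mathcal G$ we have $z'=z_{i_k}$. Whether epoch $t$ starts a counted run is determined when that epoch starts. If it does, then $u_t=\lambda(S^t)$ and $S^t$ is good. By (4), the fraction $\phi_t$ of $\gamma(S^t)$ removed during the epoch then has conditional mean at least $1/60$.

All counted runs start in one level. So the product of $1-\phi_t$ over their first epochs, omitting the last counted run, exceeds $1/2$. It follows that these $\phi_t$, including the last, sum to at most $\ln2+1<2$. Thus $Ez'\le120$, and (8) applies.

(iv) $K(\text{epoch}\mid\text{run})$. Let $z_i$ be the number of later epochs in the run of $i$. Lengths double within a run, so an epoch followed by $z$ others contains at most a $2^{-z}$ fraction of its run. Hence $\sum_iz_i\le2m$, and (8) applies.

**Step 4.** For $i$ in epoch $t$, since $L\le2^{13}\varepsilon^{-1/2}$,
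$$\log\min\{L,u_t\}\le13+\log\min\{\varepsilon^{-1/2},1/P_i\}+\log(1+u_tP_i).$$
On $\mathcal G$, the numbers $P_i$ in one epoch sum to at most 1. This is trivial if $u_t=1$, and follows from (5) otherwise. The last terms therefore sum to at most $2u_t$ over the epoch. By Lemma 5, Step 4 contributes at most $H_\varepsilon(\vec\gamma)+O(m)$ to the expected cost. □

### A.5 Proof of Theorem 4

Let $\eta=\sqrt\varepsilon$. Consider one agent, with ranking $d$. Define
$$\tau_k=\sum_{l=0}^{k-1}\frac1{\gamma(S_l)},\qquad J_k=(\tau_{k-1},\tau_k].$$
The interval $J_k$ is determined by $i_1,\dots,i_{k-1}$. For $i=i_k$, put $x_i=\gamma_i\tau_k$. By (1), the $i$th coordinate of the score is $1-x_i$. Let $y_i=E[x_i\mid Y]$ and $\Delta_i=|x_i-y_i|$.

Every alternative is chosen exactly once, so
$$I_{ii}=E\sum_{k:\,i\in S_k}p_i(S_k)\big(1-p_i(S_k)\big)\le1 .$$
Summing (3) over the coordinate directions shows that the average of $E\Delta_i^2$ over all agents and alternatives is at most $\varepsilon$. Consequently,
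$$\text{the average of $E\Delta_i$ over agents and alternatives is at most }\eta.\tag{10}$$

Given $Y$, let $\mu_i$ be the probability measure on $\mathbb R$ with density $\frac{\gamma_i}{2\eta}\exp(-|\gamma_i\tau-y_i|/\eta)$ at $\tau$. Define
$$Q(d\mid Y)=\prod_{k=1}^m\frac{\mu_{i_k}(J_k)}{Z_k},\qquad Z_k=\sum_{i\in S_{k-1}}\mu_i(J_k).$$
Each factor is a distribution for $i_k$ given the earlier choices, so $Q(\cdot\mid Y)$ is a distribution on rankings. The intervals $J_k$ are disjoint, so $\sum_kZ_k\le m$. The AM-GM inequality then gives $\prod_kZ_k\le1$.

For $i=i_k$, the interval $\gamma_iJ_k$ has length $P_i$ and right endpoint $x_i$. Integrating over its rightmost part of length $\min\{P_i,\eta\}$ gives
$$\frac{\mu_i(J_k)}{P_i}\ge\frac12\min\Big\{\frac1\eta,\frac1{P_i}\Big\}\,e^{-1-\Delta_i/\eta}.$$
Write $\mathrm{MI}$ for mutual information in bits. Since relative entropy is nonnegative,
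$$\mathrm{MI}(d;Y)\ge E\log\frac{Q(d\mid Y)}{\Pr(d\mid\vec\gamma)}\ge H_\varepsilon(\vec\gamma)-(1+\log e)\,m-\frac{\log e}\eta\sum_iE\Delta_i .$$
Summing over agents, and using (10) and $1+2\log e<4$, we get
$$\sum_a\mathrm{MI}(d_a;Y)\ge n\big(H_\varepsilon(\vec\gamma)-4m\big).$$
The rankings are independent, so the left side is at most $\mathrm{MI}(d_1,\dots,d_n;Y)$. This is at most the entropy of the answers given the seed. For each seed the possible answer strings are prefix-free, so that entropy is at most the expected number of questions. □

### A.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* With equal weights, choice number $l+1$ contributes $1-1/(m-l)$ to the trace of the information. The trace is therefore at most $k$ for a top-$k$ list, and equals $m-h_m$ for a full ranking. Hence $k\ge(m-h_m)/2$. The cost is at least the entropy of a list, which is $\log\big(m!/(m-k)!\big)=\Omega(m\log m)$. □

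*Proof of Proposition 3.* Give $k$ *heavy* alternatives weight 1 and $k$ *light* alternatives weight $\rho$. Let $v$ be the indicator of the light alternatives, so that $v$ is the direction of $\ln\rho$. In this proof $\rho\to0$, and implied constants may depend on $m$.

Fix a set $G$ of pairs. The probability of any possible pattern of answers is a rational function of $\rho$ of the form $a\rho^r(1+O(\rho))$, with $a>0$ and an integer $r\ge0$. Its contribution to the Fisher information is $a\rho+O(\rho^2)$ if $r=1$, and $O(\rho^2)$ otherwise. We have $r\ge1$ exactly when some answer puts a light alternative above a heavy one. So the information equals the probability of such an answer, up to $O(\rho^2)$.

If a light alternative $j$ is compared with $g_j$ heavy ones, it beats at least one of them with probability
$$1-\prod_{l=1}^{g_j}\frac l{l+\rho}=\rho\,h_{g_j}+O(\rho^2).$$
Two light alternatives both do so with probability $O(\rho^2)$. By $h_g\le\ln(1+2g)$ and concavity, the information of $G$ is
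$$\rho\sum_jh_{g_j}+O(\rho^2)\le\rho k\ln(1+2|G|/k)+O(\rho^2).$$
The error is uniform over the finitely many choices of $G$. Taking all pairs gives $v^TIv=\rho kh_k+O(\rho^2)$.

For a non-adaptive protocol, the chain rule expresses $v^TI_Yv$ as the sum over agents of the expected information of their sets of pairs. If the cost is $q$ and the loss is at most $\varepsilon$, concavity gives
$$\ln(1+2q/k)\ge(1-\varepsilon)h_k-O(\rho).$$
Since $h_k\ge\ln k+1/2$ and $\varepsilon\le1/2$, the right side is at least $(1-\varepsilon)\ln k$ once $\rho$ is small enough in terms of $m$. Hence $q\ge(k^{2-\varepsilon}-k)/2$. □
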